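# On a Sharp Decidability Threshold for Nonblocking Supervisors Fully Resilient to Smart Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor is *fully resilient* if no smart sensor attack can make the plant generate a string that the closed loop could not generate without attack. The damage language then depends on the supervisor being synthesized, so decision procedures for a fixed damage language do not apply. We study the existence of a safe, nonblocking, fully resilient supervisor when every observable event may be replaced by a string of at most $n$ events. Let $c$ be the length of the longest simple cycle in the observation graph of a finite plant. For $n>c$ we prove that existence is decidable for any number of conjunctive local supervisors with arbitrary observable alphabets, although decentralized nonblocking control without attacks is undecidable. All solution behaviours are then regular, and the maximal ones are finite in number and computable. For every $c\ge2$ the threshold is exact: the problem is hyper-Ackermann-complete for each $n>c$ and undecidable for each $1\le n\le c$, already for one supervisor. With one protected event it is undecidable for every $n$. For $n=\infty$ and no protected events, decidability extends to unbounded deterministic Petri nets with semilinear marker sets.

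## 1 Introduction

In the Ramadge–Wonham framework [13], a supervisor learns about the plant only through observable events. An attacker who rewrites these events can make it issue legitimate commands at the wrong moments. A designer therefore needs to know whether some supervisor completes the plant's tasks and withstands all such manipulations.

One line of research treats attacks as nondeterministic disturbances. Conditions under which a given language can be achieved in spite of them appear in [23] [24] [26], and recently, with nonblockingness, in [8]. Supervisors that enforce a fixed safety requirement are synthesized in [12]. A second line considers *smart* attackers, who must avoid detection. It covers attack synthesis [17] [11], bounded synthesis of resilient supervisors [9], and fortification of a given supervisor [19].

The closest work is that of Su [18]. It characterizes smart sensor attacks by *risky pairs* and proves that the existence of a resilient nonblocking supervisor is decidable, for one supervisor, a fixed regular damage language and no protected events. A remark in [18] proposes a second setup, in which events may be protected and the damage language is $L(G)-L(V/G)$, and states that the results carry over.

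We call resilience in this second sense *full resilience*. It says that a smart attack creates no new plant behaviour. Every safety property of the attack-free closed loop then survives the attack, including those that the designer did not write down. For a given supervisor $V$, the second setup merely fixes a damage language. In a synthesis problem, however, that language depends on the unknown $V$. Removing a string from the closed loop turns it into a damage string, which may create new risky pairs.

Decentralized control adds a second difficulty. Even without attacks, the existence of safe nonblocking local supervisors is undecidable [20] [21], and further negative results have appeared recently [25].

In this paper we locate the boundary of decidability for full resilience. It is set by the attack bound $n$ and the length $c(G)$ of the longest simple cycle of the plant, counted in observations.

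Our first contribution concerns $n>c(G)$ with no protected events. For any number of conjunctive local supervisors, we show that every fully resilient behaviour is determined by finitely many forbidden patterns, and we compute all maximal solutions. Requiring full resilience thus turns an undecidable synthesis problem into a decidable one. For $n=\infty$, the procedure also handles unbounded deterministic Petri nets.

Our second contribution is to show that the threshold is exact and that the complexity bound is optimal. For each cycle length $c\ge2$ we construct a plant that simulates a reliable FIFO channel when $n\le c$ and a lossy one when $n>c$. The problem is therefore undecidable in the first case and hyper-Ackermann-complete in the second.

Our third contribution is that one protected event gives undecidability for every $n$. Hence the decidability theorem of [18] does not extend to its second setup when the damage language varies with the supervisor. The theorem for a fixed damage language is unaffected.

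Our tools have several sources. Lemma 1 adapts the risky pairs of [18], and the supervisor $V^K$ of Section 4 is the usual permissive one from decentralized control [14]. Deriving regularity and termination from well-quasi-orders is classical [6] [5] [1]. It is also known that constraints linking different runs of one strategy can make synthesis undecidable [2].

The paper proceeds as follows. Section 2 gives an example and Section 3 the model. Section 4 characterizes fully resilient behaviours, and Section 5 shows that they have finite descriptions when $n>c(G)$. Section 6 contains the decision procedure and the lower bounds, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 A motivating example – phantom laps

An inspection vehicle enters a circular track by the event $\mathit{in}$. It completes a lap by $a$ followed by $b$, and between laps it may leave by $\mathit{out}$. All events are controllable and observable. A supervisor orders exactly $k\ge1$ laps, so the closed loop generates the prefixes of $\mathit{in}(ab)^k\mathit{out}$.

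Suppose that an attacker may replace each event by at most two events. Any false report that the supervisor accepts produces a command that the vehicle cannot execute at its position. The vehicle stops, and no new string is generated.

With three events, the attacker can report $\mathit{in}\,a\,b$ in place of $\mathit{in}$. The supervisor counts a phantom lap, and the vehicle leaves after $k-1$ laps. A fully resilient supervisor that allows $k$ laps must therefore allow $k-1$, and by induction every smaller number. The supervisor that allows *at most* $k$ laps is indeed fully resilient.

In general, an attacker who can report a whole cycle forces fully resilient behaviours to be closed under the removal of cycles. This closure will be the source of decidability.

## 3 A decentralized smart sensor attack model

### 3.1 Preliminaries

We write $s\le t$ if $s$ is a prefix of $t$, and $t|_k$ for the prefix of $t$ of length $k$. A *subsequence* of a string is obtained by deleting letters. A sequence of strings is *bad* if none of them is a subsequence of a later one. Higman's lemma [6] states that every bad sequence over a finite alphabet is finite.

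The plant is a deterministic finite automaton $G=(X,\Sigma,\xi,x_0,X_m)$ with closed behaviour $L(G)$ and marked behaviour $L_m(G)$. There are $d\ge1$ local supervisors. The $i$-th observes $\Sigma_{o,i}\subseteq\Sigma$ through the natural projection $P_i$ and controls $\Sigma_{c,i}\subseteq\Sigma$. Let $\Sigma_o:=\bigcup_i\Sigma_{o,i}$, with projection $P_o$, and let $\Sigma_{uo}:=\Sigma-\Sigma_o$.

A *supervisor* is a tuple $V=(V_1,\dots,V_d)$ of maps $V_i:\Sigma_{o,i}^*\to2^\Sigma$ such that $\Sigma-\Sigma_{c,i}\subseteq V_i(t)$ for all $t$. It is *regular* if each $V_i$ is computed by a finite automaton. The language $L(V/G)$ contains $\epsilon$, and it contains $s\sigma$ iff
$$s\in L(V/G),\qquad s\sigma\in L(G),\qquad \sigma\in V_i(P_i(s))\ \text{ for all } i. \tag{1}$$
The supervisor is *nonblocking* if every string of $L(V/G)$ has an extension in $L(V/G)\cap L_m(G)$.

The *observation graph* of $G$ has vertex set $X$. It has an edge from $x$ to $x'$ whenever $x'=\xi(x,u\sigma)$ for some $u\in\Sigma_{uo}^*$ and $\sigma\in\Sigma_o$. Let $c(G)$ be the greatest length of a simple cycle in this graph, or $0$ if there is none. Clearly $c(G)\le|X|$.

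The hyper-Ackermannian class $\mathrm{HAck}$ consists of the problems decidable in time $\mathrm F_{\omega^\omega}(e(\text{input size}))$, where $\mathrm F_{\omega^\omega}$ is the fast-growing function of index $\omega^\omega$ and $e$ is multiply recursive. The class is closed under complement. Its hard problems have no multiply recursive algorithm, and in particular no primitive recursive one [15].

### 3.2 Attacks and full resilience

Let $n\in\{1,2,\dots\}\cup\{\infty\}$. An *attack* is a tuple $A=(A_1,\dots,A_d)$ of maps $A_i:P_o(L(G))\to\Sigma_{o,i}^*$ such that

- $A_i(\epsilon)=\epsilon$;
- $A_i(o\sigma)=A_i(o)v$ for some finite string $v$ with $|v|\le n$, which may depend on $i$, $o$ and $\sigma$.

Thus, after each event of $\Sigma_o$, the attacker sends each local supervisor a report of at most $n$ events. The attacked language $L(V\circ A/G)$ is defined as in (1), with $A_i(P_o(s))$ in place of $P_i(s)$. The attack is *regular* if it is computed by a finite transducer. It is *covert* if
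$$A_i\big(P_o(L(V\circ A/G))\big)\subseteq P_i(L(V/G))\quad\text{for all }i.$$

For $d=1$ and finite $n$, these are the attacks of [18], with all reports of length at most $n$ available. For $d=1$, an event is *protected* if each of its occurrences must be reported unchanged and no other report may contain it. No event is protected unless we say so.

**Definition 1.** A supervisor $V$ is *fully resilient* if $L(V\circ A/G)\subseteq L(V/G)$ for every regular covert attack $A$. □

**Problem 1.** Given $G$, the local alphabets, the bound $n$, and a complete deterministic finite automaton $D$ recognizing a language $L_{dam}\subseteq\Sigma^*$, decide whether there is a nonblocking, fully resilient supervisor $V$ with $L(V/G)\cap L_{dam}=\varnothing$. □

We call such a $V$ a *solution*, and $L(V/G)$ a *solution language*. As in [18], nonblockingness refers to the attack-free closed loop. We do not assume that $V$ is regular.

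## 4 A sufficient and necessary condition for full resilience

Every string factors uniquely into *blocks*,
$$s=b_1\cdots b_rb_{r+1},\qquad b_1,\dots,b_r\in\Sigma_{uo}^*\Sigma_o,\quad b_{r+1}\in\Sigma_{uo}^*.$$
A *support* of $s$ under $V$ consists of one chain $\epsilon=t_{i,0}\le t_{i,1}\le\dots\le t_{i,r}$ in $\Sigma_{o,i}^*$ for each $i$, such that consecutive lengths differ by at most $n$ and
$$b_j\in V_i(t_{i,j-1})^*\qquad(1\le j\le r+1).$$
Each $s\in L(V/G)$ has the *truthful* support $t_{i,j}=P_i(b_1\cdots b_j)$. Let $\mathrm{Att}(V)$ be the union of the languages $L(V\circ A/G)$ over all attacks, regular and covert or not.

**Lemma 1.** A string $s\in L(G)$ belongs to $\mathrm{Att}(V)$ iff it has a support under $V$. If it has a support with all $t_{i,j}\in P_i(L(V/G))$, then it is generated under a regular covert attack. □

*Proof:* If $s\in L(V\circ A/G)$, take $t_{i,j}:=A_i(P_o(b_1\cdots b_j))$. Conversely, given a support, put $A_i(o):=t_{i,j}$, where $j$ is the length of the longest common prefix of $o$ and $P_o(s)$. This is a regular attack, and $s$ is generated under it. Its only values are the strings $t_{i,j}$, which proves the second statement. ■

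For any $W\subseteq L(G)$, define the supervisor $V^W$ and the language $\Phi(W)$ by
$$V_i^W(t):=(\Sigma-\Sigma_{c,i})\cup\{\sigma\mid(\exists w)\ w\sigma\in W\wedge P_i(w)=t\},\qquad \Phi(W):=\mathrm{Att}(V^W).$$
The map $\Phi$ is monotone. A support uses only finitely many enablements, so each string of $\Phi(K)$ lies in $\Phi(W)$ for some finite $W\subseteq K$.

**Theorem 1.** Let $K\subseteq L(G)$ be nonempty and prefix-closed. There is a fully resilient supervisor $V$ with $L(V/G)=K$ iff $\Phi(K)\subseteq K$. In that case $L(V^K/G)=\mathrm{Att}(V^K)=K$. □

*Proof:* (1) For the IF part, induction on length gives $K\subseteq L(V^K/G)$. Hence
$$K\subseteq L(V^K/G)\subseteq\mathrm{Att}(V^K)=\Phi(K)\subseteq K,$$
and $V^K$ is fully resilient.

(2) For the ONLY IF part, let $s\in\Phi(K)$ and take a support of $s$ under $V^K$. The set $P_i(K)$ is prefix-closed and contains $\epsilon$. Outside it, $V_i^K$ takes its least possible value $\Sigma-\Sigma_{c,i}$. So we may replace all entries of the $i$-th chain that lie outside $P_i(K)$ by the last entry inside it, and we still have a support.

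Since $L(V/G)=K$, we have $V_i^K(t)\subseteq V_i(t)$ for all $t$. The modified chains therefore support $s$ under $V$. By Lemma 1, a regular covert attack on $V$ generates $s$, and so $s\in K$. ■

By the last statement of Theorem 1, the solution languages are the same for every class of attacks between the regular covert ones and all attacks. In particular, covertness may also be tested against the language of an automaton realizing $V$, as in [18].

## 5 Behaviours of fully resilient supervisors

For $s=b_1\cdots b_{r+1}\in L(G)$, let $E_j$ be the set of events occurring in $b_j$. Put $y_j:=\xi(x_0,b_1\cdots b_j)$ for $1\le j\le r$, and use new symbols $y_0:=\bot$ and $y_{r+1}:=\top$. The *signature* of $s$ is
$$\mathrm{sig}(s):=(y_0,E_1,y_1)(y_1,E_2,y_2)\cdots(y_r,E_{r+1},y_{r+1}).$$
It is a string over an alphabet of size $p:=(|X|+1)^22^{|\Sigma|}$. For $s,s'\in L(G)$, write $s\preceq s'$ if $\mathrm{sig}(s)$ is a subsequence of $\mathrm{sig}(s')$.

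**Lemma 2.** Let $n>c(G)$, and let $K$ be the closed behaviour of a fully resilient supervisor. If $s\preceq s'$ and $s'\in K$, then $s\in K$. □

*Proof:* We use induction on the number of blocks of $s'$. Let $(t_{i,j})$ be the truthful support of $s'$ under $V^K$. If the two signatures are equal, this support also serves $s$, so $s\in\Phi(K)\subseteq K$.

Otherwise, fix an embedding of $\mathrm{sig}(s)$ in $\mathrm{sig}(s')$, and let the $y_j$ refer to $s'$. Because of $\bot$ and $\top$, the first and last letters of $\mathrm{sig}(s')$ are matched. Hence two consecutive letters of $\mathrm{sig}(s)$ are matched at positions $a$ and $b$ with $b>a+1$. Consecutive letters of a signature share a state, so $y_a=y_{b-1}$.

Choose $a\le j<j+k\le b-1$ with $y_j=y_{j+k}$ and $k$ minimal. Then $y_j,\dots,y_{j+k}$ is a simple cycle of the observation graph, so $k\le c(G)$. Delete blocks $j+1,\dots,j+k$ from $s'$. They are unmatched, so the resulting string $s''\in L(G)$ satisfies $s\preceq s''$.

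Since $j\ge1$ and $k+1\le n$, the chains
$$t_{i,0},\dots,t_{i,j-1},\ t_{i,j+k},\ t_{i,j+k+1},\dots$$
support $s''$. Thus $s''\in\Phi(K)\subseteq K$, and the induction hypothesis gives $s\in K$. ■

For a finite set $F\subseteq L(G)$, define the prefix-closed language
$$K_F:=\{s\in L(G)\mid\text{there are no }f\in F\text{ and }s'\le s\text{ with }f\preceq s'\}.$$
It is generated by a deterministic automaton that stores:

- the current states of $G$ and $D$;
- the last $y_j$ and the set of events in the current block;
- for each $f\in F$, the number of letters of $\mathrm{sig}(f)$ matched greedily by the completed blocks.

A state is deleted when, for some $f$, only the last letter of $\mathrm{sig}(f)$ remains and the current block matches it. With $N_0:=p|D|+d+5$, the automaton has at most
$$N_0\prod_{f\in F}(|f|+1) \tag{2}$$
states.

**Theorem 2.** Let $n>c(G)$, and let $K$ be the closed behaviour of a fully resilient supervisor.

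1. If $F\subseteq L(G)$ is finite and $F\cap K=\varnothing$, then $K\subseteq K_F$.
2. We have $K=K_F$ for some finite $F$. In particular, $K$ and $V^K$ are regular. □

*Proof:* Part 1 follows from Lemma 2, because $K$ is prefix-closed.

For part 2, choose $f_1,f_2,\dots$ in $L(G)-K$ for as long as possible, subject to $f_j\not\preceq f_k$ for $j<k$. By Higman's lemma the process stops, with a finite set $F$. Every $s\in L(G)-K$ then satisfies $f\preceq s$ for some $f\in F$. So $K_F\subseteq K$, and part 1 gives equality. Each $V_i^K$ is computed by the observer of an automaton for $K$. ■

## 6 Decidability of the existence of a fully resilient supervisor

### 6.1 Attack bounds above the cycle length

Theorem 2 gives no bound on $F$, so enumerating finite sets cannot establish that there is no solution. We instead let each failed candidate determine a finite choice of strings to forbid next.

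Let $K\subseteq L(G)$ be nonempty and prefix-closed. A finite set $W\subseteq K$ is a *conflict* of $K$ if no solution language $K'$ satisfies $W\subseteq K'\subseteq K$. By Theorem 1, $K$ fails to be a solution language exactly when one of the following cases occurs. Each case provides a conflict.

- **(C1)** Some $s\in K$ lies in $L_{dam}$. Take $W=\{s\}$.
- **(C2)** Some $s\in K$ has no extension in $K\cap L_m(G)$. Take $W=\{s\}$.
- **(C3)** Some $s$ lies in $\Phi(K)-K$. Take a finite $W\subseteq K$ with $s\in\Phi(W)$.

In case (C3), a solution language $K'$ between $W$ and $K$ would give $s\in\Phi(K')\subseteq K'\subseteq K$, which is impossible.

**Proposition 1.** Suppose that $K$ is generated by a deterministic automaton with at most $N$ states, whose state determines the states of $G$ and $D$. In elementary time one can either confirm that $K$ is a solution language, or compute a conflict whose strings have length at most $2^{(d+3)N}$. □

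**Procedure 1.** Build a tree of finite sets $F\subseteq L(G)$ with root $\varnothing$. Treat each node $F$ as follows.

1. If $K_F=\varnothing$, close the node.
2. If $K_F$ is a solution language, output it and close the node.
3. Otherwise, compute a conflict $W$ of $K_F$, and create a child $F\cup\{w\}$ for each $w\in W$.

**Theorem 3.** Let $n>c(G)$, with any $d$ and any local alphabets. Procedure 1 terminates, and every solution language is contained in one of its outputs. Consequently there are finitely many maximal solution languages, and they can be computed together with regular supervisors realizing them. On these instances Problem 1 belongs to $\mathrm{HAck}$. □

*Proof:* Let $f_1,f_2,\dots$ be the strings added along a branch. Since $f_k\in K_{\{f_1,\dots,f_{k-1}\}}$, their signatures form a bad sequence. Every branch is therefore finite. The tree is finitely branching, so it is finite by König's lemma.

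Let $K$ be a solution language. We descend from the root, keeping $F\cap K=\varnothing$. At any such node, Theorem 2 gives $K\subseteq K_F$, so step 1 does not apply. If step 3 applies, the conflict $W$ is not contained in $K$, and we move to a child $F\cup\{w\}$ with $w\notin K$. The descent must therefore end at an output containing $K$.

It follows that the maximal solution languages are exactly the maximal outputs. These are found by testing inclusions between regular languages, and each output $K_F$ is realized by $V^{K_F}$. The complexity bound is proved in the Appendix. ■

This is consistent with [20] [21]. The attack-free problem is not a special case of Problem 1, since full resilience constrains the supervisor even when $L_{dam}=\varnothing$.

**Remark.** The procedure needs only a small part of the attacker's power. As in [26], let each observable transition $(x,\sigma)$ carry a regular language $\Delta(x,\sigma)\subseteq\Sigma_o^*$. At that transition, allow the $i$-th chain of a support to grow only by a string of $P_i(\Delta(x,\sigma))$. Require that every supported string of $L(G)$ lie in $L(V/G)$.

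Assume that $\Delta(x,\sigma)$ contains $\sigma$, and also $\sigma v$ whenever $v$ is observed along a simple cycle of the observation graph starting at $\xi(x,\sigma)$. Theorem 1 then holds without the modification of chains in its proof. Lemma 2 uses no other reports, and the tests in Proposition 1 remain effective. So Procedure 1 also computes all maximal solutions against an attacker who can do nothing but insert such cycles.

For $n=\infty$ the plant need not be finite. A labelled Petri net is *deterministic* if each transition is labelled by an event and no reachable marking enables two transitions with the same label.

**Theorem 4.** Let $n=\infty$, and let $G$ be a deterministic labelled Petri net, possibly unbounded, with a semilinear set of marker markings. Problem 1 is decidable for any $d$ and any local alphabets. Every solution language has the form $L(G)\cap R$ with $R$ regular. There are finitely many maximal ones, and they are computable. □

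### 6.2 Sharpness of the threshold

A *channel machine* $M$ has a finite state set $Q$, an initial state $q_0$, final states $Q_f$, a finite message alphabet $C$, and finitely many rules. A rule $(q,!a,q')$ takes the configuration $(q,w)$ to $(q',wa)$. A rule $(q,?a,q')$ takes $(q,aw)$ to $(q',w)$.

Let $\mathrm{Reach}^{rel}$ be the set of configurations reachable from $(q_0,\epsilon)$. Let $\mathrm{Reach}^{los}$ be the corresponding set when any message may also be deleted at any time. Reachability of $Q_f$ is undecidable in the first semantics [3] and $\mathrm{HAck}$-complete in the second [4] [15].

We may assume that no rule enters $q_0$, that no rule has $q=q'$, and that at most one rule leads from one given state to another. To achieve this, use a fresh initial state, and store in the state the last rule and the parity of the number of rules used.

**Codes.** Take a blank $\diamond$ and an end symbol $\#$. For each $q\in Q$, make a copy of the alphabet $C\cup\{\diamond,\#\}$, whose letters have *mode* $q$. Write $[w]_q$ for the copy of a word $w$. The *codes* of $(q,w)$ are the infinite words $[\diamond^kw\#^\omega]_q$ with $k\ge1$. The words $[\diamond^\omega]_q$ are called *idle*. Let
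$$\mathcal B:=\{\epsilon\}\cup\bigcup_{q\in Q}[\diamond^+C^*\#^*]_q .$$
This language is generated by a deterministic automaton $B$ that stores the mode, the first nonblank letter if there is one, and whether $\#$ has occurred. All simple cycles of $B$ are self-loops.

**Required letters.** Let $\rho$ be a rule from $q$ to $q'$, and let $z\in\mathcal B$ have last letter $[\lambda]_q$. Define $\mathrm{out}_\rho(z)$ as follows.

- If $\rho$ writes $a$, it is $a$ when $\lambda$ is the first $\#$ of $z$, and $\lambda$ otherwise.
- If $\rho$ reads $a$, it is undefined when $z$ has a first nonblank letter different from $a$. Otherwise it is $\diamond$ when $\lambda$ is the first nonblank letter of $z$, and $\lambda$ in the remaining cases.

For a code or idle word $\alpha$ of mode $q$, let
$$\rho(\alpha):=[\diamond\ \mathrm{out}_\rho(\alpha|_1)\ \mathrm{out}_\rho(\alpha|_2)\cdots]_{q'}.$$
The word ends before the first undefined entry, if there is one; all later entries are then undefined too. If $\alpha$ codes a configuration at which $\rho$ can fire, then $\rho(\alpha)$ codes its successor. Otherwise $\rho(\alpha)$ contains only blanks.

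Let $\mathrm{Req}(\epsilon):=\{[\diamond]_q\mid q\in Q\}$. For a nonempty $z\in\mathcal B$ of mode $q$, let $\mathrm{Req}(z)$ consist of

- the letters $[\mathrm{out}_\rho(z)]_{q'}$ that are defined, for all rules $\rho$ from $q$ to some $q'$;
- the letter $[\#]_{q_0}$, if $q=q_0$.

This set depends only on the last transition that $B$ takes on $z$.

**The plant.** Fix $c\ge2$ and $d=1$. For each letter $\lambda$, introduce controllable and observable events $\lambda(1),\dots,\lambda(c)$. We say that $\lambda(j)$ has *phase* $j$. Let $\eta$ be the morphism $\lambda\mapsto\lambda(1)\cdots\lambda(c)$. Replace each transition of $B$ labelled $\lambda$ by a path labelled $\eta(\lambda)$. The strings of the resulting automaton are the *main* strings.

A main string $t$ consists of some $\eta(z)$ followed by $j<c$ further events. Put
$$\mathrm{req}(t):=\{\mu(j+1)\mid\mu\in\mathrm{Req}(z)\}.$$
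Write $t=t't''$, where $t'$ encodes $z$ without its last letter, and $t'=\epsilon$ if $z=\epsilon$. Then $|t''|<2c$. The set $\mathrm{req}(t)$ is determined by $t''$ and the state $x$ reached by $t'$.

For each such pair $(x,t'')$ and each $e\in\mathrm{req}(t)$, attach at $x$ a *test*. This is a path through new states, labelled $\tau t''e$, where $\tau$ is a fresh uncontrollable and unobservable event. The state just before the last event of each test is unmarked, and all other states are marked.

Call the resulting plant $G_{M,c}$, and let
$$L_{dam}:=\{\eta(z)\mid z\in\mathcal B\text{ contains }\#\text{ and has its mode in }Q_f\}.$$
For fixed $c$ the construction takes polynomial time. Tests lie on no cycle, so $c(G_{M,c})=c$. All unobservable events are uncontrollable, which gives two facts.

- **(G1)** Under any supervisor and any attack, a plant string is generated iff each of its observable events is enabled after the observation preceding it.
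- **(G2)** A supervisor $V$ is nonblocking iff $\mathrm{req}(t)\subseteq V(t)$ for every main string $t\in L(V/G_{M,c})$.

**Theorem 5.** Let $c\ge2$. Put $\mathrm{Reach}:=\mathrm{Reach}^{rel}$ if $n\le c$, and $\mathrm{Reach}:=\mathrm{Reach}^{los}$ if $n>c$. The instance $(G_{M,c},L_{dam},n)$ has a solution iff no configuration of $\mathrm{Reach}$ has its state in $Q_f$. If this holds and $\mathrm{Reach}$ is finite, there is a regular solution. □

**Theorem 6.** Fix $c\ge2$ and $n\in\{1,2,\dots\}\cup\{\infty\}$, and restrict Problem 1 to finite plants with $c(G)\le c$.

1. If $n>c$, the problem is $\mathrm{HAck}$-complete. No multiply recursive function of the instance size bounds the size of a smallest regular solution.
2. If $n\le c$, the problem is undecidable, whether or not supervisors are required to be regular.
3. If $c\ge3$ and one event is protected, the conclusion of part 2 holds for every $n$.

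All lower bounds hold for one supervisor whose controllable events are exactly its observable events. □

*Proof:* Completeness in part 1 follows from Theorems 3 and 5. Suppose there were a multiply recursive size bound. We could then enumerate all regular supervisors up to that size and test their closed behaviours by Proposition 1. This would be a multiply recursive algorithm for a $\mathrm{HAck}$-hard problem.

For part 2, simulate a deterministic Turing machine by a reliable channel machine that circulates the tape through its channel. If the Turing machine accepts, $Q_f$ is reachable, and Theorem 5 shows that there is no solution. If it halts and rejects, $\mathrm{Reach}^{rel}$ is finite and avoids $Q_f$, so there is a regular solution. These two classes of Turing machines are recursively inseparable. Both versions of the problem are therefore undecidable.

Part 3 is proved in the Appendix. ■

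## 7 Conclusions

For finite plants without protected events, and for every cycle bound $c\ge2$, the existence of a safe, nonblocking, fully resilient supervisor is decidable exactly when the attack bound exceeds $c$. Above the threshold, fully resilient behaviours are closed under cycle removal. This makes them regular and allows all maximal solutions to be computed, even for decentralized supervisors. At or below the threshold, or with a protected event, the resilience condition can express arbitrary computations.

The decidable case is hyper-Ackermann-complete, so efficient synthesis will need further assumptions on the plant. We have not settled the case $c=n=1$, the lower bounds under full observation, or fusion rules other than conjunction.

## Appendix

**1. Proof of Proposition 1.** Cases (C1) and (C2) are reachability questions in the automaton for $K$. They have witnesses of length less than $N$.

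For (C3), construct the observer of this automaton under $P_i$, including the empty subset. It has at most $2^N$ states, and its state after $t$ determines $V_i^K(t)$. By Lemma 1, $\Phi(K)$ is generated by the following nondeterministic automaton. A state consists of a plant state and $d$ observer states. An event may occur if the plant and all observer states enable it. On an unobservable event the observers stay put. On an observable event each observer follows an arbitrary path of length at most $n$. The inclusion $\Phi(K)\subseteq K$ is therefore decidable in elementary time.

Suppose that it fails, and take a shortest $s\in\Phi(K)-K$. All proper prefixes of $s$ lie in $K$. By minimality, a run on these prefixes does not repeat a state of the product with the automaton for $K$. Hence $|s|\le N2^{dN}$. Each observer path can be taken of length at most $\min(n,2^N)$. So $s$ has a support with $|t_{i,j}|\le N2^{(d+1)N}$.

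For each $i$, each $j$, and each $\sigma\in\Sigma_{c,i}$ occurring in the block $b_j$, choose a shortest $w\sigma\in K$ with $P_i(w)=t_{i,j-1}$. Let $W$ be the set of chosen strings. Then $s\in\Phi(W)$, so $W$ is a conflict.

The run on a chosen $w$ never visits the same state twice with the same number of $P_i$-observations made. Therefore
$$|w\sigma|\le N\big(N2^{(d+1)N}+1\big)\le2N^22^{(d+1)N}\le2^{(d+3)N}.$$
All these strings can be found by exhaustive search in elementary time. ■

**2. Proof of the complexity bound in Theorem 3.** Along a branch, put $N_k:=N_0\prod_{j\le k}(|f_j|+1)$. By (2) and Proposition 1, $|f_k|\le2^{(d+3)N_{k-1}}$. Since $N_{k-1}\ge d+5$,
$$N_k\le2^{(d+5)N_{k-1}}\le g(N_{k-1}),\qquad\text{where } g(x):=2^{x^2}.$$
Hence $|\mathrm{sig}(f_k)|<N_k\le g^k(N_0)$.

We use the length function theorem of [16, Eq. (37)]. It states that a bad sequence $w_0,w_1,\dots$ over $p$ letters with $|w_k|<g^k(m)$ has length at most $h_{\omega^{\omega^{p-1}}}((p-1)m)$. Here $h(x)=xg(x)$, and $(h_\alpha)_\alpha$ is the length hierarchy based on $h$.

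Take $m=g(N_0)$. The function $h$ is elementary, and $p$ and $m$ are elementary in the instance size. So the depth of the tree is at most $\mathrm F_{\omega^\omega}$ applied to a primitive recursive function of that size [15, Section 4]. The running time is primitive recursive in the depth and the instance size. Time bounds of this form stay within $\mathrm{HAck}$ [15, Section 4]. ■

**3. Proof of Theorem 4.** Lemma 1 and Theorem 1 do not use finiteness of $G$. Redefine signatures by replacing each of $y_1,\dots,y_r$ by one fixed symbol, keeping $\bot$ and $\top$.

Suppose $s\preceq s'$, with block $j$ of $s$ matched to block $\varphi(j)$ of $s'$. Then $\varphi(1)=1$. Since $n=\infty$, any support $(t'_{i,j})$ of $s'$ yields the support $t_{i,j-1}:=t'_{i,\varphi(j)-1}$ of $s$. Thus
$$\Phi(K)\text{ is downward closed under }\preceq\text{ in }L(G),\text{ for every }K. \tag{3}$$

This replaces Lemma 2. Signatures no longer depend on the plant, so $K_F=L(G)\cap R_F$ for a computable prefix-closed regular language $R_F$. In particular, $K_F$ is generated by a deterministic net $G_F$. The proof of Theorem 2 again gives its part 1 and the representation $K=K_F$. The termination and completeness arguments for Procedure 1 are unchanged. It remains to make (C1)–(C3) effective.

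We use two results on Petri nets. Reachability of a semilinear set, and hence coverability, is decidable [10]. It is also decidable whether a given semilinear set can be reached from every reachable marking [7, Theorem 3.2].

Case (C1) is a coverability question for the product of $G_F$ and $D$. Case (C2) is decided by the second result. In both cases a witness is found by enumerating strings, with a reachability test for (C2).

For (C3), we first compute a finite $U\subseteq L(G)-K_F$ such that every string of $L(G)-K_F$ lies above an element of $U$. We proceed in the manner of [22]. Start from $U=\varnothing$, and add a string of $L(G)-R_F$ that lies above no element of $U$, as long as one exists. Each test asks whether $L(G)$ meets a regular language, which is a coverability question. The loop stops by Higman's lemma. By (3), case (C3) occurs iff $U$ meets $\Phi(K_F)$.

Fix $s=b_1\cdots b_{r+1}\in U$ and an index $i$. Call $(j,\sigma)$ a *demand* if $\sigma\in\Sigma_{c,i}$ occurs in $b_j$. The $i$-th chain of a support exists iff there are strings $w_{j,\sigma}\sigma\in K_F$, one for each demand, such that $P_i(w_{j,\sigma})$

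- depends only on $j$,
- is empty for $j=1$, and
- is nondecreasing in $j$ under the prefix order.

Build a net with one copy of $G_F$ per demand and a finite control that passes through stages $1,\dots,r+1$. In stage $j$, the copies with first index at least $j$ are active. Active copies fire events outside $\Sigma_{o,i}$ individually. If $j>1$, they may also fire an event of $\Sigma_{o,i}$, but only all together. The stage ends with each copy $(j,\sigma)$ firing $\sigma$ by itself.

The required strings exist iff the last stage can be completed, which is a coverability question. Testing this for every $i$ decides whether $s\in\Phi(K_F)$. If so, the strings $w_{j,\sigma}\sigma$ read off from successful runs form a conflict.

Finally, inclusion between two outputs is again a question of whether $L(G)$ meets a regular language. So the maximal outputs can be selected. ■

**4. Proof of Theorem 5.** Write $G=G_{M,c}$.

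(1) We first show the ONLY IF part. Let $V$ be a solution. Call a code $\alpha$ *present* if all finite prefixes of $\eta(\alpha)$ lie in $L(V/G)$. We show by induction on computations of $M$ that every configuration of $\mathrm{Reach}$ has a present code. Since $L(V/G)$ avoids $L_{dam}$, this suffices.

*Initial configuration.* The code $\alpha=[\diamond\#^\omega]_{q_0}$ satisfies $\alpha_{k+1}\in\mathrm{Req}(\alpha|_k)$ for all $k\ge0$. By (G2) and induction on prefixes, it is present.

*Rule.* Let $\alpha$ be a present code of a configuration at which $\rho$ can fire, and let $\beta=\rho(\alpha)$. Then $\beta_{k+1}\in\mathrm{Req}(\alpha|_k)$ for all $k$. By (G2), the $(j+1)$-th event of $\eta(\beta)$ belongs to $V(\eta(\alpha)|_j)$ for all $j$. Consider the attack
$$A(o):=\eta(\alpha)|_{|o|}. \tag{4}$$
Its reports have length one. It is regular because $\alpha$ is ultimately periodic, and covert because $\alpha$ is present. Every finite prefix of $\eta(\beta)$ is generated under it. By full resilience, $\beta$ is present.

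*Loss, when $n>c$.* Let $\beta$ arise from a present code $\alpha$ by deleting one message. That message is not the first letter of $\alpha$. Report the events of $\eta(\beta)$ truthfully, except that the $c$ missing events are appended to the report just before the deleted position. This report has length $c+1\le n$. Every finite prefix of $\eta(\beta)$ thus has a support made of prefixes of $\eta(\alpha)$. By Lemma 1 and full resilience, $\beta$ is present.

(2) We now show the IF part. Call the idle words and the codes of configurations of $\mathrm{Reach}$ *admissible*. Let $\mathcal R$ be the set of their finite prefixes, and let $T$ be the prefix closure of $\eta(\mathcal R)$. By hypothesis, $T\cap L_{dam}=\varnothing$. With $\Sigma_{uc}$ the set of uncontrollable events, define
$$V(t):=\begin{cases}\Sigma_{uc}\cup\{e\mid te\in T\}\cup\mathrm{req}(t)&\text{if }t\in T,\\ \Sigma_{uc}&\text{otherwise.}\end{cases}$$
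If $\mathrm{Reach}$ is finite, then $T$ and $V$ are regular.

We claim that *every main string in $\mathrm{Att}(V)$ belongs to $T$*. Let $s=e_1\cdots e_r$, with $r\ge1$, be such a string, and let $t_0\le\dots\le t_r$ be a support.

*Step 1: lengths of reports.* Let $j<r$. The event $e_{j+1}\in V(t_j)$ is controllable, so $t_j\in T$. All controllable events in $V(t_j)$ have phase congruent to $|t_j|+1$ modulo $c$. Hence $|t_j|\equiv j\pmod c$, and
$$|t_j|-|t_{j-1}|\equiv1\pmod c\qquad(1\le j<r). \tag{5}$$
Since $c\ge2$, these differences are positive. If $n\le c$, they all equal $1$.

*Step 2: origins of letters.* Choose an admissible $\alpha$ such that $\eta(\alpha)$ extends $t_{r-1}e_r$ if that string lies in $T$, and extends $t_{r-1}$ otherwise. Let $y=\mu_1\cdots\mu_l$ be the shortest word of $\mathcal B$ with $s\le\eta(y)$.

For each $k\le l$, consider the event $\mu_k(2)$ in the $k$-th group of $c$ events of $s$. If $s$ ends with the first event of that group, consider $\mu_k(1)$ instead. Let $t$ be the support entry under which this event fires, and put $m_k:=\lfloor|t|/c\rfloor+1$. Then
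$$\mu_k=\alpha_{m_k}\quad\text{or}\quad\mu_k\in\mathrm{Req}(\alpha|_{m_k-1}). \tag{6}$$

Indeed, $t$ is a prefix of $\eta(\alpha)$. If the event lies in $\mathrm{req}(t)$, the second alternative holds. Otherwise the event extends $t$ within $T$. If its phase is $2$, then $t$ ends with $\mu_k(1)$, which gives the first alternative. If its phase is $1$, it is the last event of $s$, and the choice of $\alpha$ gives the first alternative.

For $k<l$, the entry chosen for $k$ has length $(m_k-1)c+1$. The entry chosen for $k+1$ comes at least $c-1$ steps later, so its length is at least $m_kc$. Thus $m_1<\dots<m_l$. If $n\le c$, then $m_k=k$.

*Step 3: $y\in\mathcal R$.* If $y$ contains only blanks, it is a prefix of an idle word. Suppose next that $y$ has mode $q_0$. No rule enters $q_0$, so no message of this mode occurs in an admissible word or in a set $\mathrm{Req}(z)$. By (6), $y\in[\diamond^+\#^*]_{q_0}\subseteq\mathcal R$.

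In the remaining case, $y$ has a nonblank letter and a mode $q'\ne q_0$. Let $q$ be the mode of $\alpha$.

- If $q'=q$, then $\mathrm{Req}(\alpha|_j)$ contains a letter of mode $q$ only for $j=0$, and that letter is $\alpha_1$. Put $\beta:=\alpha$.
- If $q'\ne q$, the nonblank letter of $y$ comes from a rule $\rho$ from $q$ to $q'$, and this rule is unique. Put $\beta:=\rho(\alpha)$.

In both cases (6) gives $\mu_k=\beta_{m_k}$ for all $k$. The word $\beta$ has a nonblank letter, so it codes a configuration $(q',w)\in\mathrm{Reach}$.

If $n\le c$, then $y$ is a prefix of $\beta$. If $n>c$, then $y\in[\diamond^+w'\#^*]_{q'}$ for a subsequence $w'$ of $w$, and $(q',w')\in\mathrm{Reach}^{los}$. In either case $y\in\mathcal R$, so $s\in T$. This proves the claim.

By definition of $V$ we have $T\subseteq L(V/G)$. The claim therefore shows that $T$ is exactly the set of main strings of $L(V/G)$. So $V$ avoids $L_{dam}$, and it is nonblocking by (G2).

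Finally, let $s\in\mathrm{Att}(V)$ enter a test. Then $P_o(s)$ equals $t$ or $te$, with $t$ main and $e\in\mathrm{req}(t)$. By (G1), $t\in\mathrm{Att}(V)$. Hence $t\in T$ and $\mathrm{req}(t)\subseteq V(t)$. By (G1) again, $s\in L(V/G)$. Thus $\mathrm{Att}(V)=L(V/G)$, and $V$ is a solution. ■

**5. Proof of part 3 of Theorem 6.** In $G_{M,3}$, identify all events of phase $3$ with one protected event $\pi$. The plant remains deterministic, and $\eta$ remains injective. We show that Theorem 5 holds for this plant with $\mathrm{Reach}=\mathrm{Reach}^{rel}$, for every $n$.

In every observation of the plant, $\pi$ occurs exactly at the positions divisible by $3$. So the attack (4) respects protection, and the ONLY IF part applies without the loss step.

In the IF part, (5) still holds. A difference other than $1$ would be a report of at least four consecutive events of a string of $T$. Such a report contains $\pi$ together with other events, which protection forbids. All differences in (5) therefore equal $1$. Step 2 identifies letters by events of phases $1$ and $2$ only, so the rest of the proof is as for $n\le c$.

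The inseparability argument of part 2 now applies. The supervisor of the IF part withstands all attacks that respect protection, so the result also holds under the relaxed covertness condition proposed in [18] for protected events. ■
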